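# Local Sizes of Semidefinite and Second-Order Cone Programs and the Rank of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a conic program must be if its optimal value, as a function of the right-hand side, is to agree on some open set with a given analytic function whose Hessian is positive definite. For second-order cone programs, and for semidefinite programs with strictly complementary solutions, we characterize the least size algebraically, up to an absolute constant factor. It follows that the worst-case number of three-dimensional second-order cones needed to replace, in this local sense, a strictly complementary semidefinite program of order $n$ is proportional to the tensor rank of $n\times n$ matrix multiplication. Conversely, $s$ such cones can always be replaced locally by one semidefinite constraint of order $s^{1/2+o(1)}$. For cubic polynomials we determine both sizes, up to constant factors, without any complementarity assumption. We also give explicit convex sets whose second-order cone extension complexity is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

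**Keywords:** Semidefinite program, second-order cone program, sensitivity, extension complexity, tensor rank.

## 1 Introduction

We consider the optimal value of a linear semidefinite program as a function of its right-hand side. Freund and Jarre [9] showed that, under Slater's condition, a unique and strictly complementary solution is locally determined by a nonsingular system of equations. When only the right-hand side varies, the only nonlinear operation in that system is one product of two matrices. In this paper we prove a converse. Every function with positive definite Hessian that is determined by such a system is locally the optimal value of a strictly complementary program, and the order of the matrices grows only by a constant factor. For second-order cone programs the corresponding statement involves scalar products, and it needs no complementarity assumption.

This allows us to compare the two classes of programs. For a function $f$ with positive definite Hessian, let $\operatorname{soc}(f)$ be the least number of three-dimensional second-order cones that represent $f$ on some open set. Let $\operatorname{sdp}^*(f)$ be the least order of a strictly complementary semidefinite program that does so. We prove that

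$$
\max\{\operatorname{soc}(f)\mid \operatorname{sdp}^*(f)\le n\}=\Theta(R(n)),
$$

where $R(n)=n^{\omega+o(1)}$ is the tensor rank of $n\times n$ matrix multiplication, and that

$$
\max\{\operatorname{sdp}^*(f)\mid \operatorname{soc}(f)\le s\}=s^{1/2+o(1)}.
$$

A semidefinite cone of order $n$ has dimension about $n^2/2$. Measured by the dimension of the cone, the two classes therefore have the same local power, up to $o(1)$ in the exponent, if and only if $\omega=2$. We also show that, for a cubic polynomial, $\operatorname{soc}(f)$ is proportional to the number of variables plus the Waring rank of the cubic part.

The closest earlier results concern the existence of representations. Helton and Nie [11] constructed semidefinite representations under curvature assumptions. Scheiderer [18, 19] showed that second-order cones suffice for closed convex semialgebraic sets in the plane, and for compact ones with Nash-smooth, positively curved boundary in any dimension. On the other hand, Fawzi [6] showed that the $3\times3$ semidefinite cone has no global second-order cone representation. Lower bounds on the size of representations have been derived from combinatorial arguments [7], from the degree of the boundary [8], and from the dimension of the set of extreme points [13]. Oliveira [14] used arithmetic circuits to obtain conditional lower bounds for representations without auxiliary variables. A characterization up to constant factors, and the connection with tensor rank and with $\omega$, appear to be new.

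Section 2 fixes the notation and collects the facts that we need. Section 3 contains the characterization. Section 4 treats third derivatives and cubic polynomials, and Section 5 compares the two classes of programs. Section 6 gives two examples and states the limits of our results.

## 2 Notation and known results

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $C\bullet X=\operatorname{tr}(CX)$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. A *block space* is a product $E=\mathcal S^{n_1}\times\dots\times\mathcal S^{n_k}$, whose elements we regard as block diagonal matrices. Its *order* is $n_1+\dots+n_k$. In particular, $\mathbb R^s$ is the block space of diagonal matrices of order $s$. The space $E^j$ is the product of $j$ copies of $E$, and $\widehat E$ is obtained from $E$ by doubling each $n_i$.

Given a linear map $\mathcal A:E\to\mathbb R^m$, an affine map $b:\mathbb R^N\to\mathbb R^m$ and $C\in E$, consider

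$$
(P_x)\qquad \text{minimize}\quad C\bullet X\quad\text{subject to}\quad \mathcal A(X)=b(x),\quad X\in E,\quad X\succeq0 .
$$

An *optimal pair* consists of a feasible $X$ and a matrix $S\succeq 0$ with $S-C\in\operatorname{range}\mathcal A^*$ and $XS=0$. In that case $X$ solves $(P_x)$. The pair is *strictly complementary* if $X+S\succ0$.

We call $f$ *admissible* if it is real analytic on an open convex set $\Omega\subset\mathbb R^N$ and its Hessian is positive definite there. The family $(P_x)$ is a *lift* of $f$ over $E$ on a nonempty open set $\mathcal U\subset\Omega$ if the minimum is attained for all $x\in\mathcal U$ and differs from $f(x)$ by an affine function of $x$. The lift is *strictly complementary* if each $x\in \mathcal U$ has a strictly complementary optimal pair. Allowing any $\mathcal U$, we define:

- $\operatorname{sdp}(f)$, the least order of a lift;
- $\operatorname{sdp}^*(f)$, the least order of a strictly complementary lift;
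- $\operatorname{soc}(f)$, the least number of blocks in a lift whose blocks have order at most two.

These numbers may be infinite. The positive semidefinite $2\times2$ matrices form the three-dimensional second-order cone, and a second-order cone of dimension $d$ can be represented by $O(d)$ of them. Thus $\operatorname{soc}(f)$ measures the total dimension of a second-order cone program, up to a constant factor. Every lift of an admissible function satisfies

$$
N\le\dim E. \tag{1}
$$

Indeed, the linear part of $b$ maps into $\operatorname{range}\mathcal A$, and it is injective because $f$ is not affine on any segment.

The first lemma is a standard reduction.

**Lemma 1** *A lift on $\mathcal U$ can be replaced by a lift on an open subset of $\mathcal U$, without adding or enlarging blocks, that has optimal pairs*

$$
X(x)=P(x)^2,\qquad S(x)=C-\mathcal A^*(y(x)).
$$

*Here the block diagonal symmetric matrix $P(x)$ and the vector $y(x)$ are analytic, and all blocks of $X(x)$ and $S(x)$ have constant rank. A strictly complementary lift can be left unchanged, and its pairs can be chosen strictly complementary.*

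**Proof.** Let $\mathcal F$ be the convex set of all $(x,X)$ with $X$ feasible for $(P_x)$. On the relative interior of $\mathcal F$ the range of $X$ is a fixed subspace. It splits over the blocks and contains the ranges of all feasible matrices. Compress the program to this subspace. Every $x\in\mathcal U$ is the projection of a relative interior point of $\mathcal F$ [16, Theorem 6.6]. Hence Slater's condition now holds, and optimal pairs exist. For a strictly complementary lift we omit this step.

The conditions on $(x,P,y)$ are semialgebraic, with or without strict complementarity. Over a ball in $\mathcal U$ they therefore have a semialgebraic selection, and a semialgebraic map is analytic on a dense open set [3]. The ranks are constant on a smaller open set. $\square$

Next we describe the algebraic model. Let $H:\mathbb R^N\times E\to E$ be linear. For small $\xi$, the equation

$$
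Z=H(\xi,Z)^2 \tag{2}
$$

has a unique small solution $Z(\xi)\in E$. It is analytic, and $Z(\xi)=H(\xi,0)^2+O(\|\xi\|^3)$. We say that *$E$ computes $f$ at $x_0$* if there are such an $H$, a matrix $\Gamma\in E$ and an affine function $\ell$ with

$$
f(x_0+\xi)=\ell(\xi)+\Gamma\bullet Z(\xi)\quad\text{for all small }\xi. \tag{3}
$$

Thus linear operations are free, and there is one squaring in $E$, whose output may be fed back into its input. Let $\mu(f)$ be the least $s$ such that $\mathbb R^s$ computes $f$ at some point. Let $\nu(f)$ be the least $n$ such that $\mathcal S^n$ does so.

For a homogeneous quadratic map $\Theta$, we write $\Theta\le E$ if $\Theta(v)=\gamma(\alpha(v)^2)$ for linear maps $\alpha$ into $E$ and $\gamma$ defined on $E$. We write $E\le E'$ if the squaring map of $E$ is $\le E'$. This relation is transitive and compatible with products of block spaces.

**Lemma 2** *Let $w(\xi)$ be continuous with $w(0)=0$, and suppose that, for small $\xi$,*

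$$
Jw(\xi)=F\xi+\Theta(\xi,w(\xi)),
$$

*where $J$ and $F$ are linear, $J$ is injective, and $\Theta\le E$. If $f(x_0+\xi)$ is an affine function of $(\xi,w(\xi))$, then $E$ computes $f$ at $x_0$. In particular, if $E\le E'$ and $E$ computes $f$ at $x_0$, then so does $E'$.*

**Proof.** Let $J^+$ be a left inverse of $J$, and put $Z=\alpha(\xi,w)^2$. Then $w=J^+(F\xi+\gamma(Z))$. Hence (2) holds with $H(\xi,Z)=\alpha(\xi,J^+(F\xi+\gamma(Z)))$, and (3) follows. For the last claim take $w=Z$ in (2). $\square$

Let $R(n)$ be the tensor rank of $n\times n$ matrix multiplication over $\mathbb R$. Equivalently, it is the least number of products of three linear forms, one in each of $A,B,C$, that sum to $\operatorname{tr}(ABC)$. It is nondecreasing and satisfies

$$
R(n)\ge n^2,\qquad R(kn)\le k^3R(n),\qquad R(n)=n^{\omega+o(1)};
$$

see [4, Chapters 14 and 15]. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$. It is known that $\omega<2.372$ [1], and the preprint [15] announces $\omega\le9/4$. We do not use these bounds.

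For a real cubic form $q$, let $\operatorname{pr}(q)$ be the least $n$ such that $q(\xi)=\operatorname{tr}M(\xi)^3$ for a linear map $M:\mathbb R^N\to\mathcal S^n$. Requiring $M$ to be diagonal gives the real Waring rank $\operatorname{wr}(q)$, the least number of cubes of linear forms that sum to $q$. Put

$$
T(s)=\operatorname{pr}(\xi_1^3+\dots+\xi_s^3).
$$

This function is nondecreasing and subadditive, and for an absolute constant $c$,

$$
\sqrt s\le T(s)\le\sqrt s\,e^{c\sqrt{\log s}}\qquad(s\ge2). \tag{4}
$$

The lower bound holds because $M$ must be injective. For the upper bound we use the construction of Ruzsa and Szemerédi [17], based on [2]. It gives a graph with at most $\sqrt s\,e^{c\sqrt{\log s}}$ vertices and at least $s$ triangles, in which each edge lies in exactly one triangle. Place $\xi_j$ on the three edges of the $j$-th triangle, for $j\le s$, and zero elsewhere. The resulting symmetric matrix satisfies $\operatorname{tr}M(\xi)^3=6\sum_j\xi_j^3$.

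We shall use four relations:

$$
E\le\mathcal S^{n}\ \text{ if $E$ has order at most $n$},\qquad \mathcal S^2\le\mathbb R^6,\qquad \mathcal S^n\le\mathbb R^{2R(n)},\qquad \mathbb R^s\le\mathcal S^{T(s)}. \tag{5}
$$

The first is clear. The second holds because six squares span the quadratic forms in three variables. The third follows from $4ab=(a+b)^2-(a-b)^2$. For the fourth, differentiate $\sum_j\xi_j^3=\operatorname{tr}M(\xi)^3$ to obtain $\xi_j^2=M(e_j)\bullet M(\xi)^2$.

## 3 A characterization theorem

The following theorem passes between lifts and equations of the form (2), in both directions.

**Theorem 1** *Let $f$ be admissible and let $E$ be a block space.*

*(a) If $f$ has a strictly complementary lift over $E$ on $\mathcal U$, then $E^2$ computes $f$ at some point of $\mathcal U$.*

*(b) If $E$ computes $f$ at $x_0$, then $f$ has a strictly complementary lift over $\widehat E^{\,5}$ on a neighborhood of $x_0$. More precisely, let $\kappa\ge1$ be such that, for all $\xi\in\mathbb R^N$ and $\zeta\in E$,*

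$$
\|H(\xi,\zeta)\|\le\kappa\|(\xi,\zeta)\|,\qquad \|\Gamma\|\le\kappa,\qquad \Gamma\bullet H(\xi,0)^2\ge\|\xi\|^2/\kappa. \tag{6}
$$

*Then the lift is valid at all $x\in\Omega$ with $\|x-x_0\|<1/(200\kappa^6)$.*

**Remark 1** A number $\kappa$ as in (6) always exists, since $\Gamma\bullet H(\xi,0)^2$ is the quadratic Taylor term of $f$. Part (a) applies to every open subset of $\mathcal U$, so its conclusion holds at a dense set of points.

**Remark 2** The sign argument in the proof of (a) is that of Freund and Jarre [9]. We do not assume that solutions are unique, and we remove the resulting kernel by a linear section.

**Remark 3** The last step in the proof of (b) is the factorization principle of Yannakakis [20] and of Gouveia, Parrilo and Thomas [10]. Writing tangent inequalities as positively weighted sums of squares follows Scheiderer [18]. Hrubeš [12] used a related idea for monotone circuits, namely hiding a computation in a small perturbation of a simple function. The new point is identity (12) below, in which five terms always suffice.

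We now prove Theorem 1.

**Proof of (a).** Take analytic strictly complementary pairs $X(x),S(x)$ from Lemma 1. Write $P\circ Q=PQ+QP$, and define

$$
K(x)=\{(P,Q)\in\ker\mathcal A\times\operatorname{range}\mathcal A^*\mid P\circ S(x)+X(x)\circ Q=0\}.
$$

After shrinking $\mathcal U$, these subspaces have constant dimension and depend continuously on $x$.

Fix $x$ and $(P,Q)\in K(x)$. In a common orthonormal eigenbasis, let $X(x)$ have the positive eigenvalues $\lambda_i$ for $i\le k$, and let $S(x)$ have the positive eigenvalues $\sigma_j$ for $j>k$. The equation defining $K(x)$ gives $Q_{ij}=0$ for $i,j\le k$ and $P_{ij}=0$ for $i,j>k$. It also gives $\sigma_jP_{ij}+\lambda_iQ_{ij}=0$ for $i\le k<j$. Since $\ker\mathcal A$ is orthogonal to $\operatorname{range}\mathcal A^*$,

$$
0=P\bullet Q=-2\sum_{i\le k<j}\frac{\sigma_j}{\lambda_i}P_{ij}^2 .
$$

Thus $P$ is supported on the leading block and $Q$ on the trailing block. Consequently,

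$$
(X(x)+P)(S(x)+Q)=0,\qquad C\bullet P=S(x)\bullet P=0. \tag{7}
$$

Now fix $x_0\in\mathcal U$, put $X_0=X(x_0)$ and $S_0=S(x_0)$, and choose a complement $W$ of $K(x_0)$ in $E^2$. For $x=x_0+\xi$ near $x_0$, the affine space $(X(x),S(x))+K(x)$ meets $(X_0,S_0)+W$ in exactly one point. Write this point as $(X_0+P,S_0+Q)$. Then $w=(P,Q)\in W$ is continuous in $\xi$ and vanishes at $\xi=0$.

Let $\Pi$ be the orthogonal projection onto $\ker \mathcal A$. By (7), $C\bullet(X_0+P)$ is the optimal value of $(P_x)$, and

$$
\begin{aligned}
\mathcal A(P)&=b(x_0+\xi)-b(x_0),\\
\Pi(Q)&=0,\\
P\circ S_0+X_0\circ Q&=-P\circ Q .
\end{aligned}
$$

The linear map on the left has kernel $K(x_0)$, so it is injective on $W$. Since $2P\circ Q=(P+Q)^2-(P-Q)^2$, the quadratic part on the right is $\le E^2$. Lemma 2 gives the claim. $\square$

**Proof of (b).** We may take $x_0=0$. Put $r=1/(200\kappa^6)$. For $\|x\|<r$ and $\|Z\|\le r$ we have

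$$
\|H(x,Z)\|\le 2\kappa r=\kappa^{-5}/100. \tag{8}
$$

Hence $Z\mapsto H(x,Z)^2$ is a contraction of the ball $\|Z\|\le r$. So $Z(x)$ is defined and analytic for $\|x\|<r$. By analyticity, (3) holds throughout the convex set $\mathcal U=\{x\in\Omega\mid\|x\|<r\}$.

For $x,u\in\mathcal U$, write

$$
H_x=H(x,Z(x)),\qquad \Delta=H_x-H_u,\qquad D=Z(x)-Z(u).
$$

Then $\Delta=H(x-u,D)$, and

$$
D=H_u\circ\Delta+\Delta^2=H_x\Delta+\Delta H_u. \tag{9}
$$

First we compute the gap between $f$ and its tangent at $u$. Let $B(\zeta)=H(0,\zeta)$, and let $Y_u\in E$ solve the adjoint equation

$$
Y_u=\Gamma+B^*(H_u\circ Y_u).
$$

By (6) and (8), the map $Y\mapsto B^*(H_u\circ Y)$ has norm at most $\kappa^{-4}/50$. Thus $Y_u$ exists, and

$$
\|Y_u-\Gamma\|\le\kappa^{-3}/49. \tag{10}
$$

Take the inner product of the first equation in (9) with $Y_u$, and use $\Delta=H(x-u,0)+B(D)$. This gives

$$
Y_u\bullet D=(H_u\circ Y_u)\bullet H(x-u,0)+(Y_u-\Gamma)\bullet D+Y_u\bullet\Delta^2 .
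$$

Solving for $\Gamma\bullet D$, we obtain

$$
f(x)-\ell_u(x)=Y_u\bullet\Delta^2, \tag{11}
$$

where $\ell_u(x)=\ell(x)+\Gamma\bullet Z(u)+(H_u\circ Y_u)\bullet H(x-u,0)$ is affine in $x$.

Next we show that

$$
f(x)-\ell_u(x)=\sum_{j=1}^5\operatorname{tr}\Big(\Lambda_j(x)\,\big(G_j(x)-G_j(u)\big)\,\Sigma_j(u)\,\big(G_j(x)-G_j(u)\big)\Big) \tag{12}
$$

for suitable maps $G_j,\Lambda_j,\Sigma_j:\mathcal U\to E$ with $\Lambda_j\succ0$ and $\Sigma_j\succ0$. Set

$$
\beta=4\kappa^7,\qquad \rho=\frac1{8\kappa^5},\qquad \eta=4\beta\rho^2=\frac1{4\kappa^3},
$$

and consider the quadratic form

$$
\varphi(\xi,\zeta)=(\Gamma-\eta I)\bullet H(\xi,\zeta)^2+\beta\|\zeta\|^2 .
$$

By (6),

$$
\begin{aligned}
\varphi(\xi,\zeta)&\ge\frac{\|\xi\|^2}{\kappa}-2\kappa^3\|\xi\|\|\zeta\|-\kappa^3\|\zeta\|^2-\frac{\|\xi\|^2+\|\zeta\|^2}{4\kappa}+4\kappa^7\|\zeta\|^2\\
&\ge\frac{\|\xi\|^2}{4\kappa}+\Big(2\kappa^7-\kappa^3-\frac14\Big)\|\zeta\|^2 .
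\end{aligned}
$$

So $\varphi$ is positive definite. The map $\xi\mapsto H(\xi,0)$ is injective, so $N\le\dim E$. Hence $\varphi=\|g_1\|^2+\|g_2\|^2$ for two linear maps $g_1,g_2:\mathbb R^N\times E\to E$. For $j=1,2$ take $G_j(x)=g_j(x,Z(x))$ and $\Lambda_j=\Sigma_j=I$. These two terms of (12) sum to $\varphi(x-u,D)$.

By (11) and the second expression in (9), what remains is

$$
\begin{aligned}
&(\eta I+Y_u-\Gamma)\bullet\Delta^2-\beta\|D\|^2\\
&\qquad=\big(\eta I+Y_u-\Gamma-\beta H_x^2-\beta H_u^2\big)\bullet\Delta^2-2\beta\operatorname{tr}(H_x\Delta H_u\Delta).
\end{aligned} \tag{13}
$$

For $j=3,4,5$ take $G_j(x)=H_x$ and

$$
\begin{aligned}
\Lambda_3&=\rho I+H_x, & \Sigma_3&=2\beta(\rho I-H_u),\\
\Lambda_4&=\beta(\rho^2I-2\rho H_x-H_x^2), & \Sigma_4&=I,\\
\Lambda_5&=I, & \Sigma_5&=\beta(\rho^2I+2\rho H_u-H_u^2)+Y_u-\Gamma .
\end{aligned}
$$

When these three terms are expanded, the multiples of $\rho H_x\bullet\Delta^2$ and $\rho H_u\bullet\Delta^2$ cancel, and their sum is (13).

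By (8), we have $\|H_x\|,\|H_u\|\le0.08\rho$. Hence $\Lambda_3$, $\Sigma_3$ and $\Lambda_4$ are positive definite. Since $\beta\rho^2=\kappa^{-3}/16$, inequality (10) gives

$$
\Sigma_5\succeq\Big(\frac{0.83}{16}-\frac1{49}\Big)\kappa^{-3}I\succ0 .
$$

This proves (12).

Finally, we turn (12) into a lift. Define

$$
X_j(x)=\begin{bmatrix}I\\G_j(x)\end{bmatrix}\Lambda_j(x)\begin{bmatrix}I\\G_j(x)\end{bmatrix}^T,\qquad
S_j(u)=\begin{bmatrix}-G_j(u)\\I\end{bmatrix}\Sigma_j(u)\begin{bmatrix}-G_j(u)\\I\end{bmatrix}^T .
$$

After a fixed permutation of rows and columns, these are positive semidefinite elements of $\widehat E$. Collect them into $X(x),S(u)\in\widehat E^{\,5}$. Then (12) reads

$$
f(x)-\ell_u(x)=X(x)\bullet S(u).
$$

Moreover, $X(x)S(x)=0$, and both factors have rank equal to half their order. Hence $X(x)+S(x)\succ0$.

Choose $u_1,\dots,u_m\in\mathcal U$ so that the matrices $S(u_i)-S(0)$ span the same space as all $S(u)-S(0)$. Consider the program

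$$
\text{minimize}\quad S(0)\bullet X\quad\text{subject to}\quad (S(u_i)-S(0))\bullet X=\ell_0(x)-\ell_{u_i}(x)\ \ (1\le i\le m),\quad X\succeq0 .
$$

For each $x\in\mathcal U$, the matrices $X(x),S(x)$ form a strictly complementary optimal pair, and the optimal value is $f(x)-\ell_0(x)$. $\square$

For blocks of order two, strict complementarity can always be arranged. This gives the following characterization.

**Corollary 1** *Every admissible function satisfies*

$$
\tfrac1{12}\,\mu(f)\le\operatorname{soc}(f)\le5\,\mu(f),\qquad \tfrac12\,\nu(f)\le\operatorname{sdp}^*(f)\le10\,\nu(f).
$$

**Proof.** The upper bounds are Theorem 1(b). The lower bound on $\operatorname{sdp}^*(f)$ follows from Theorem 1(a), Lemma 2 and (5).

Now take a lift with $s$ blocks of order at most two, and optimal pairs as in Lemma 1. If a block of $X(x)+S(x)$ is singular, then $X(x)$ or $S(x)$ vanishes identically in that block. Indeed, two nonzero complementary matrices of order at most two have a positive definite sum, and the ranks are constant.

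Let $I_1$ be the identity on the singular blocks in which $X(x)$ vanishes, and let $I_2$ be the identity on the other singular blocks. Both are zero elsewhere. Replace $C$ by $C+I_1$ and $b(x)$ by $b(x)+\mathcal A(I_2)$. Then $X(x)+I_2$ and $S(x)+I_1$ form a strictly complementary optimal pair, and the optimal value changes by the constant $C\bullet I_2$. Theorem 1(a) now applies, and $E^2\le\mathbb R^{12s}$ by (5). $\square$

## 4 Third derivatives and tensor rank

In this section the lifts need not be strictly complementary.

**Theorem 2** *Let $f$ be admissible.*

*(a) If $f$ has a lift over $E$ on $\mathcal U$, then at some point of $\mathcal U$ the cubic Taylor term $q$ of $f$ has the form $\operatorname{tr}M(\xi)^3$ with a linear map $M:\mathbb R^N\to E^3$. In particular, $\operatorname{pr}(q)\le3n$ if $E$ has order $n$, and $\operatorname{wr}(q)\le15s$ if $E$ has $s$ blocks of order at most two.*

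*(b) If $f$ is a polynomial of degree at most three with cubic part $q$, then*

$$
\tfrac1{18}\big(N+\operatorname{wr}(q)\big)\le\operatorname{soc}(f)\le15\big(N+\operatorname{wr}(q)\big),
$$

$$
\tfrac14\big(\sqrt N+\operatorname{pr}(q)\big)\le\operatorname{sdp}(f)\le\operatorname{sdp}^*(f)\le30\big(\sqrt N+\operatorname{pr}(q)\big).
$$

*Lifts satisfying the upper bounds exist around every point of $\Omega$.*

**Remark 4** Let $q$ be a trilinear form in three disjoint groups of variables. Then $\operatorname{wr}(q)$ lies between the tensor rank of $q$ and four times that rank. Indeed, the trilinear part of a cube is a product of three linear forms, and such a product is a sum of four cubes. Thus (b) realizes the rank of any real three-way tensor, up to the term $N$ and a constant factor, as the size of a second-order cone program.

**Remark 5** Part (a) uses the familiar principle of perturbation theory that first derivatives of a critical point determine third derivatives of the critical value.

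**Proof.** (a) Take $P(x)$ and $y(x)$ from Lemma 1, and consider the polynomial

$$
\mathcal L(P,y,x)=(C-\mathcal A^*(y))\bullet P^2+y^Tb(x).
$$

We have $S(x)P(x)=0$ and $\mathcal A(P(x)^2)=b(x)$. Hence $(P(x),y(x))$ is a critical point of $\mathcal L(\cdot,\cdot,x)$, and the critical value is the optimal value of $(P_x)$.

Fix $x_0$, and let $P_1(\xi)$ and $y_1(\xi)$ be the linear Taylor terms at $x_0$. Replacing $P(x_0+\xi)$ and $y(x_0+\xi)$ by their first-order Taylor polynomials moves the critical point by $O(\|\xi\|^2)$. It therefore changes $\mathcal L$ by $O(\|\xi\|^4)$. Comparing cubic terms, and writing $S_1=-\mathcal A^*(y_1)$, we obtain

$$
q=\operatorname{tr}(S_1P_1^2)=\tfrac16\big(\operatorname{tr}(S_1+P_1)^3+\operatorname{tr}(S_1-P_1)^3-2\operatorname{tr}S_1^3\big).
$$

Absorbing the real coefficients into the cubes gives $M$. For a block of order two,

$$
\operatorname{tr}\begin{bmatrix}a+b&c\\c&a-b\end{bmatrix}^3=(a+b)^3+(a-b)^3+(a+c)^3+(a-c)^3-2a^3 .
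$$

Thus $3s$ such blocks give at most $15s$ cubes.

(b) The cubic Taylor term is $q$ at every point. The lower bounds follow from (a) and (1), which gives $N\le3\operatorname{soc}(f)$ and $\sqrt N\le\operatorname{sdp}(f)$.

For the upper bounds, let $q=\operatorname{tr}M(\xi)^3$ with $M$ taking values in a block space $E$. Fix $x_0\in\Omega$. If $\dim E'\ge N$, the quadratic Taylor term of $f$ at $x_0$ equals $\operatorname{tr}G(\xi)^2$ for a linear map $G$ into $E'$. The equations

$$
Z_1=M(\xi)^2,\quad Z_2=(M(\xi)+Z_1)^2,\quad Z_3=(M(\xi)-Z_1)^2,\quad Z_4=G(\xi)^2
$$

have the form (2). Up to an affine function, $f(x_0+\xi)$ equals $\operatorname{tr}Z_4+\frac14\operatorname{tr}(Z_2-Z_3)$. So $E^3\times E'$ computes $f$ at $x_0$. Apply Theorem 1(b), first with $E=\mathbb R^{\operatorname{wr}(q)}$ and $E'=\mathbb R^N$, and then with $E=\mathcal S^{\operatorname{pr}(q)}$ and $E'=\mathcal S^{\lceil\sqrt{2N}\,\rceil}$. $\square$

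## 5 A comparison theorem

We now determine the worst-case cost of passing from either class of programs to the other.

**Theorem 3** *Let $f$ be admissible. Whenever the right-hand sides are finite,*

$$
\operatorname{soc}(f)\le20\,R(\operatorname{sdp}^*(f)),\qquad \operatorname{sdp}^*(f)\le120\,T(\operatorname{soc}(f)). \tag{14}
$$

*Both bounds are sharp up to constant factors. For $n\ge3$, the function $d_n(V)=1/\det V$ on the positive definite matrices in $\mathcal S^n$ satisfies*

$$
n\le\operatorname{sdp}(d_n)\le\operatorname{sdp}^*(d_n)\le50n,\qquad \frac{R(n)}{1875}\le\operatorname{soc}(d_n)\le20R(n). \tag{15}
$$

*The function $p_N(x)=x_1^4+\dots+x_N^4$ on the open positive orthant satisfies*

$$
\operatorname{soc}(p_N)\le10N,\qquad \tfrac13T(N)\le\operatorname{sdp}(p_N)\le\operatorname{sdp}^*(p_N)\le20T(N). \tag{16}
$$

*Lifts satisfying the upper bounds in (15) and (16) exist around every point of the respective domain.*

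**Remark 6** That the Waring rank of $\operatorname{tr}V^3$ grows with exponent $\omega$ is due to Chiantini, Hauenstein, Ikenmeyer, Landsberg and Ottaviani [5]. The block matrix (18) below expresses the same connection.

**Remark 7** By (4) and (16), $p_N$ has exact local semidefinite lifts of order $N^{1/2+o(1)}$. The usual representation, which treats the coordinates separately, has order proportional to $N$.

**Proof.** Suppose that $f$ has a strictly complementary lift over a space $E$ of order $n$. By Theorem 1(a), $E^2$ computes $f$ at some point, and $E^2\le\mathbb R^{4R(n)}$ by (5). Lemma 2 and Corollary 1 give the first inequality in (14). For the second, let $s=\operatorname{soc}(f)$. Then

$$
\operatorname{sdp}^*(f)\le10\,\nu(f)\le10\,T(\mu(f))\le10\,T(12s)\le120\,T(s).
$$

Next consider $d_n$. A congruence transformation multiplies $d_n$ by a positive constant and moves any given point to $I$. It therefore suffices to expand at $I$, where

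$$
d_n(I+\xi)=\exp\Big(-\operatorname{tr}\xi+\tfrac12\operatorname{tr}\xi^2-\tfrac13\operatorname{tr}\xi^3+\cdots\Big).
$$

The quadratic term is $\frac12\|\xi\|^2+\frac12(\operatorname{tr}\xi)^2$, so $d_n$ is admissible.

Write $I+\xi=(I+L)(I+U)$ with $L$ strictly lower triangular and $U$ upper triangular. Put $\pi_i=\prod_{j\le i}(1+U_{jj})-1$, so that $\pi_0=0$, and put $v=d_n(I+\xi)-1$. Then

$$
\begin{aligned}
L+U&=\xi-LU,\\
\pi_i-\pi_{i-1}-U_{ii}&=\pi_{i-1}U_{ii}\qquad(1\le i\le n),\\
v+\pi_n&=-v\pi_n .
\end{aligned} \tag{17}
$$

The linear map on the left is invertible. The right side contains one matrix product and $n$ nonzero scalar products. The product $LU$ is a block of the square of

$$
\begin{bmatrix}0&L&0\\L^T&0&U\\0&U^T&0\end{bmatrix}.
$$

By Lemma 2, both $\mathcal S^{3n}\times\mathbb R^{2n}$ and $\mathbb R^{2R(n)+2n}$ compute $d_n$ at $I$. Theorem 1(b) gives the upper bounds in (15).

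The bound $\operatorname{sdp}(d_n)\ge n$ is (1). For the remaining bound, let $k=\lfloor n/3\rfloor$. Restrict the cubic Taylor term to the matrices

$$
\xi=\begin{bmatrix}0&A&C^T\\A^T&0&B\\C&B^T&0\end{bmatrix},\qquad A,B,C\in\mathbb R^{k\times k}, \tag{18}
$$

padded with zeros to order $n$. Since $\operatorname{tr}\xi=0$, the restriction is $-\frac13\operatorname{tr}\xi^3=-2\operatorname{tr}(ABC)$. By Theorem 2(a) and Remark 4, $R(k)\le15\operatorname{soc}(d_n)$. Since $n\le5k$, we have $R(n)\le125R(k)$. This proves (15).

Finally, consider $p_N$ at a point $x$ with positive coordinates. Put $Z_i=\xi_i^2$ and $Z_i'=(2x_i\xi_i+Z_i)^2$. Then $p_N(x+\xi)$ is an affine function of $\xi$ plus $\sum_i(2x_i^2Z_i+Z_i')$. Thus $\mathbb R^{2N}$ computes $p_N$ at $x$, and the upper bounds in (16) follow from Theorem 1(b), Lemma 2 and (5). The cubic Taylor term $4\sum_ix_i\xi_i^3$ becomes $\sum_i\xi_i^3$ after scaling the variables. Theorem 2(a) gives the lower bound. $\square$

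Together with (4) and the properties of $R$, Theorem 3 gives the two formulas of the introduction. It also gives a description of $\omega$ in terms of conic programs.

**Corollary 2** *The exponent $\omega$ is the infimum of all $e$ such that $\operatorname{soc}(f)=O(\operatorname{sdp}^*(f)^e)$ uniformly over admissible functions with finite $\operatorname{sdp}^*(f)$. Moreover, $\omega=2$ if and only if*

$$
\operatorname{sdp}^*(f)=\operatorname{soc}(f)^{1/2+o(1)}
$$

*holds uniformly over these functions as $\operatorname{soc}(f)\to\infty$.*

## 6 Discussion

Our measures of size refer to unspecified open sets. The radius in Theorem 1(b) allows us to pass to fixed convex sets. Recall that the semidefinite extension complexity of a convex set is the least order of a block space $E$ such that the set is an affine image of an affine section of the positive semidefinite cone of $E$. Its second-order cone extension complexity is the least number of blocks when all blocks have order at most two.

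**Example 1** For $n\ge3$, let

$$
\mathcal K_n=\big\{(V,t)\in\mathcal S^n\times\mathbb R\ \big|\ \|V-I\|\le n^{-\log n},\ \ t\det V\ge1\big\}.
$$

*The semidefinite extension complexity of $\mathcal K_n$ is $\Theta(n)$, and its second-order cone extension complexity is $n^{\omega+o(1)}$.*

Minimizing $t$ for fixed $V$ turns any representation of $\mathcal K_n$ into a lift of $d_n$ near $I$. The lower bounds therefore follow from (15).

For the upper bounds, fix $\varepsilon>0$, choose $k\ge2$ with $R(k)\le k^{\omega+\varepsilon}$, and fix a decomposition of this rank. Its $\lceil\log_kn\rceil$-th tensor power multiplies $n\times n$ matrices with $O(n^{\omega+\varepsilon})$ products. The linear maps involved have norm $n^{O(1)}$, with constants depending on $\varepsilon$. The inverse of the linear map in (17) has entries $0,\pm1$, and the quadratic Taylor term of $d_n$ at $I$ is at least $\frac12\|\xi\|^2$. The formula for $H$ in the proof of Lemma 2 thus yields (6) with $\kappa=n^{O(1)}$. The same is true for the space $\mathcal S^{3n}\times\mathbb R^{2n}$.

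By Theorem 1(b), both lifts are valid on a ball of radius $n^{-O(1)}$ around $I$. For large $n$, this ball contains the one in the definition of $\mathcal K_n$. It remains to add a slack variable for $t$ and the constraint $\|\xi\|\le\delta$, where $\xi=V-I$ and $\delta=n^{-\log n}$. This constraint can be written with $n(n+1)/2$ blocks of order two, or as

$$
\begin{bmatrix}I&\xi\\ \xi&Y\end{bmatrix}\succeq0,\qquad\operatorname{tr}Y=\delta^2 .
$$

Since $\varepsilon$ was arbitrary, the claim follows.

The next example shows that the third derivative can force sizes well above the bound (1).

**Example 2** Let $f(x)=\|x\|^2+q(x)$ on a small ball around the origin, where $q$ is a cubic form in $N$ variables. *For almost all $q$, we have $\operatorname{sdp}(f)=\Theta(N)$ and $\operatorname{soc}(f)=\Theta(N^2)$.*

The cubic forms make up a space of dimension $N(N+1)(N+2)/6$. Those with $\operatorname{pr}(q)\le n$ depend on $Nn(n+1)/2$ parameters, and those with $\operatorname{wr}(q)\le s$ depend on $Ns$ parameters. Hence almost all $q$ satisfy

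$$
\operatorname{pr}(q)+1>N/\sqrt3,\qquad \operatorname{wr}(q)>N^2/6 .
$$

Conversely, write $q(\xi)=\xi^TQ(\xi)\xi$ with $Q$ linear. This is a sum of $N^2$ products of three linear forms, so $\operatorname{wr}(q)\le4N^2$. Using (18) with the rectangular blocks $A=\xi$, $B=\xi^T$ and $C=Q(\xi)/6$ gives $\operatorname{pr}(q)\le2N+1$. The claim follows from Theorem 2(b). For comparison, counting the $O(n^4)$ data of a lift of order $n$ gives only a lower bound proportional to $N^{3/4}$.

Two restrictions remain. First, Theorems 1–3 are local and concern functions with positive definite Hessian. By [6], the first inequality in (14) has no counterpart for global representations of arbitrary convex sets. Second, that inequality is proved for strictly complementary lifts. Theorem 2(b) shows that $\operatorname{sdp}(f)$ and $\operatorname{sdp}^*(f)$ agree up to a constant factor for cubic polynomials. We have not proved this for all admissible functions.
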